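# The price of explicit linear constraints: thresholds between polynomial and exponential cost for regular nonlinear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider methods for nonlinear programming that keep the linear constraints explicit and evaluate the general constraints $c(x)=0$ only where the linear ones hold. We determine when this policy makes feasibility exponentially expensive to attain. We assume that $\|c\|^2$ has a Lipschitz gradient, that $\sigma\le\|\nabla\|c\|\|\le\kappa\sigma$ wherever $c\neq0$, and that every zero of $c$ satisfies the linear constraints. For fixed constants, a method that ignores the linear constraints can then halve $\|c\|$ with $O(n)$ function values. With one explicit inequality, polynomially many evaluations suffice if $\kappa\le\sqrt2$. If $\kappa>\sqrt2$, exponentially many are needed in the worst case, even with derivatives and randomization. The least violation of the inequality that restores polynomial cost is then exactly $(\kappa^2-2)/(2\kappa^2-2)$ times $\|c(x_0)\|/\sigma$. With general linear constraints, and already with two bounds, the worst-case cost is exponential for every fixed $\kappa>1$. As $\kappa\to1$ it is $\exp(ne^{-\Theta(1/\sqrt{\kappa-1})})$, up to polynomial factors. The algorithms behind the upper bounds are derivative-free.

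## 1 Introduction

Our subject is the nonlinear program

$$\begin{array}{ll}\text{minimize}&f(x)\\ \text{subject to}&c(x)=0\\ &Ax\ge b.\end{array}\tag{1}$$

The functions $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are known only through evaluations. The matrix $A$ and the vector $b$ are given, and we write $\mathcal B=\{x\mid Ax\ge b\}$.

The starting point is the direct search algorithm of Kolda, Lewis, and Torczon [13], which adapts the augmented Lagrangian method of Conn, Gould, Sartenaer, and Toint [5]. These algorithms penalize $c$ but leave the linear constraints explicit, so that every evaluation can take place in $\mathcal B$. We call a method with this property *feasible*. Feasibility is usually counted as an advantage, and it is mandatory when the linear constraints are unrelaxable in the sense of [14].

The convergence theorem in [5, 13] has a proviso. It applies at a limit point where the Jacobian $J$ of $c$ has full row rank on the nullspace of the binding linear constraints. The proviso excludes an *infeasible stationary point*, that is, a stationary point of $\|c\|$ on $\mathcal B$ at which $c\ne0$. The linear constraints can create such points even when $J$ is well conditioned everywhere. We ask whether a better feasible method could overcome them, and at what cost.

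To isolate the effect of the linear constraints, we study problems that are easy without them. The slope of $\|c\|$ lies between $\sigma$ and $\kappa\sigma$, the gradient of $\frac12\|c\|^2$ has Lipschitz constant $h\sigma^2$, and every zero of $c$ lies in $\mathcal B$. A finite-difference gradient method that ignores $\mathcal B$ halves $\|c\|$ with $O(nh)$ evaluations. We prove two theorems about these problems.

The first (Theorem 3.3) concerns one linear inequality. Suppose a method may violate it by a distance $\nu\|c(x_0)\|/\sigma$, where $0\le\nu<\frac12$. Then a number of evaluations polynomial in $n$ and $h$ suffices if and only if

$$(\kappa^2-1)(1-2\nu)\le1.\tag{2}$$

When (2) fails, exponentially many evaluations are needed, with $h$ independent of $n$. For feasible methods the threshold is $\kappa=\sqrt2$. Below it, $\|c\|$ can still have infeasible strict local minimizers on $\mathcal B$, and our algorithm escapes from them.

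The second (Theorem 4.4) concerns general linear constraints. Let $\Lambda$ be the aspect ratio of $\mathcal B$, defined in Section 4.2. The passage from polynomial to superpolynomial worst-case cost occurs at

$$\kappa=1+\Theta\left(\frac1{\ln^2\min\{h,\Lambda,n\}}\right).\tag{3}$$

For each fixed $\kappa>1$, the cost is exponential even for square systems whose singular values all lie in $[\sigma,\kappa\sigma]$, with $\mathcal B$ a cube and the solution well inside it.

Earlier work bears on the question in three ways. The first is to accept infeasible stationary points as a possible outcome. This is the form of the convergence theory in [1] and of its derivative-free counterpart [7]; see [8] for a survey. Stationary points over a convex set can be approximated with polynomially many function values [6, 10]. The second is to exclude such points by hypothesis, either at the limit [5, 13] or through a regularity condition that involves the normal cone of $\mathcal B$ [18]. The third is to exhibit failures of particular classes of algorithms, as Wächter and Biegler [19] and Byrd, Marazzi, and Nocedal [3] do for Newton and interior iterations. Our lower bounds apply to all methods. Lower bounds for nondegenerate systems without linear constraints appear in [20], and are polynomial. We know of no earlier exponential separation between feasible and unrestricted methods for regular constraints.

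Several of our tools are borrowed. Hiding a random direction is a standard device in oracle complexity [4, 16]. Lemma 2.1 is the usual gradient flow argument for the Polyak–Łojasiewicz inequality [12], and Lemma 4.1 uses approximate midpoints [2]. The family in Section 4.3 refines the logarithmic spiral of John [11]. An inverse squared logarithm like that in (3) governs the bi-Lipschitz extension of curves [15]. Playing a Lipschitz bound against the length of a lifted path, as we do in Section 3.2, is familiar from injectivity theorems for quasi-isometries [9].

Section 2 fixes the setting and gives a first example. Section 3 treats a single inequality and Section 4 treats general linear constraints. In Section 5 we return to the augmented Lagrangian approach, and Section 6 contains closing remarks.

## 2 The problems and the methods

### 2.1 Notation

Throughout, $n\ge2$, norms are Euclidean, and $B(x,r)$ is a closed ball. We write $x=(t,x')$, where $t=t(x)$ is the first coordinate and $x'\in\mathbb R^{n-1}$. The first coordinate vector is $e_1$. The constraint violation is

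$$\theta(x)=\|c(x)\|.$$

We fix a nonincreasing $C^\infty$ function $\chi$ with $\chi=1$ on $(-\infty,0]$, $\chi=0$ on $[1,\infty)$, and $|\chi'|\le2$. Constants in $O(\cdot)$ are absolute unless we say otherwise.

### 2.2 The assumptions

Let $\sigma>0$, $\kappa\ge1$, and $h\ge1$.

**AS1** *The function $c$ is twice continuously differentiable on $\mathbb R^n$, and the gradient $J^Tc$ of $\frac12\theta^2$ has Lipschitz constant $h\sigma^2$.*

**AS2** *For all $x\in\mathbb R^n$, $\ \sigma\|c(x)\|\le\|J(x)^Tc(x)\|\le\kappa\sigma\|c(x)\|$.*

**AS3** *Every zero of $c$ lies in $\mathcal B$.*

AS2 says that $\sigma\le\|\nabla\theta\|\le\kappa\sigma$ wherever $\theta>0$. It holds if $m\le n$ and the singular values of $J$ always lie in $[\sigma,\kappa\sigma]$. If in addition $m=n$, then $c$ has exactly one zero by Hadamard's theorem, and AS3 says only that (1) is feasible.

### 2.3 Feasible methods and their cost

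A method is given $A$, $b$, $\sigma$, $\kappa$, $h$, a point $x_0\in\mathcal B$, and a tolerance $0<\varepsilon\le\frac12$. It *solves* the problem by returning a point with $\theta(x)\le\varepsilon\theta(x_0)$. Its cost is the number of evaluations of $c$, including those at $x_0$ and at the returned point. Evaluations are exact, and other arithmetic is not counted.

Put $R_0=\theta(x_0)/\sigma$. A method is *$\nu$-feasible* if it evaluates $c$ only within distance $\nu R_0$ of $\mathcal B$. Thus feasible means $0$-feasible.

Our algorithms use only values of $\theta$. In the lower bounds, an evaluation reveals $c$ and all its derivatives at the point, and the method may be randomized. A family of problems *requires $N$ evaluations* if every such method that solves each member with probability at least $\frac12$, for $\varepsilon=\frac12$, has worst-case cost at least $N$.

### 2.4 Descent without the linear constraints

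In all statements and proofs that concern algorithms we scale $c$ so that $\sigma=1$. Then $\theta$ is $\kappa$-Lipschitz.

**Lemma 2.1** *Suppose that AS1 and AS2 hold and $\theta(y)>0$. There is a curve $\pi_y:[0,\infty)\to\mathbb R^n$ with $\pi_y(\theta(y))=y$, $\theta(\pi_y(r))=r$, and*

$$|r-\tilde r|/\kappa\le\|\pi_y(r)-\pi_y(\tilde r)\|\le|r-\tilde r|.$$

*In particular, $\pi_y(0)$ is a zero of $c$ within distance $\theta(y)$ of $y$.*

**Proof.** Solve $d\pi/dr=\nabla\theta(\pi)/\|\nabla\theta(\pi)\|^2$ through $y$. Along the solution $\theta=r$ and the speed is at most one. So the solution exists on $(0,\infty)$ and extends continuously to $r=0$. The lower bound is the Lipschitz property of $\theta$. □

Under AS3 it follows that projecting a point onto $\mathcal B$ multiplies $\theta$ by at most $\kappa$. Little is lost, then, in letting a method return a point outside $\mathcal B$.

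We use the following *descent procedure*. Its data are a closed set $\Omega$, a starting point in $\Omega$, and numbers $0<\eta\le\frac12$, $r>0$, and $0<\ell\le\eta r/h$. While the current point $y$ satisfies $\theta(y)>r$ and $B(y,\ell)\subseteq\Omega$, the procedure computes the forward-difference gradient of $\frac12\theta^2$ with increment $\ell/(2\sqrt n)$ and moves a distance $\ell$ against it. Each step uses $n+1$ evaluations, all in $\Omega$.

**Lemma 2.2** *Suppose that AS1 and AS2 hold. Started at $x$, the descent procedure stops after at most $2(\theta(x)-\theta(y))/\ell$ steps at a point $y$ with*

$$\theta(y)\le\theta(x)-(1-\eta)\|y-x\|.$$

**Proof.** For $s>0$ we have $\tilde s\le s+(\tilde s^2-s^2)/(2s)$. With AS1 this gives

$$\theta(y+w)\le\theta(y)+\nabla\theta(y)^Tw+\frac{h\|w\|^2}{2\theta(y)}.\tag{4}$$

The difference gradient differs from $\theta\nabla\theta$ by at most $h\ell/4\le\eta r/4$. Its unit direction $u$ therefore satisfies $\nabla\theta^Tu\ge1-\eta/2$. By (4), each step reduces $\theta$ by at least $(1-\eta)\ell$. □

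Take $\Omega=\mathbb R^n$, $\eta=\frac12$, $r=\theta(x)/2$, and $\ell=\eta r/h$, and repeat. We conclude that **an unrestricted method solves the problem with $O(nh\ln(1/\varepsilon))$ evaluations.**

### 2.5 Decoys

All our lower bounds rest on one observation.

**Lemma 2.3** *Let evaluations be confined to a set $\Omega$ containing $x_0$. Let $\{c_v\}$ be a family indexed by a random $v$, and let $\bar c$ satisfy $\|\bar c(x)\|>\frac12\|\bar c(x_0)\|$ on $\Omega$. Suppose that for each $x\in\Omega$, with probability at least $1-P$, the function $c_v$ coincides with $\bar c$ near $x$. Then the family requires $1/(2P)$ evaluations.*

**Proof.** Consider a method of cost $N$ and fix its random choices. Answer its requests from $\bar c$ for as long as they lie in $\Omega$, up to $N$ of them. These points do not depend on $v$. With probability at least $1-NP$, the function $c_v$ coincides with $\bar c$ near all of them. The run on $c_v$ is then the same run, and it fails. Averaging over the method's choices gives $NP\ge\frac12$. □

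We often take $v$ to be a *random sign vector*, with $n-1$ independent, equally likely entries $\pm(n-1)^{-1/2}$. Hoeffding's inequality gives, for every $x'$ and $\tau>0$,

$$\Pr\left\{|v^Tx'|\ge\tau\sqrt{1+\|x'\|^2}\right\}\le2e^{-n\tau^2/4}.\tag{5}$$

When $\kappa$ is large, an exponential lower bound takes only two shears.

**Proposition 2.4** *There is an absolute constant $C$ with the following property. For $\kappa\ge C$ there is a family satisfying AS1–AS3, with $m=n$, $\mathcal B=\{t\ge0\}$, $h=O(\kappa^2)$, and all singular values of $J$ in $[\sigma,\kappa\sigma]$, that requires $\frac12(\kappa/C)^{(n-1)/2}$ evaluations from feasible methods.*

**Proof.** Fix a smooth, compactly supported $\varphi:\mathbb R\to[0,1]$ with $\varphi=1$ on $[-1,1]$ and $|\varphi'|\le\frac16$. Let $0<\rho\le1$, let $v$ be uniform in the unit ball of $\mathbb R^{n-1}$, and put

$$u=t+2-3\varphi(t)\,\chi(\|x'-v\|^2/\rho^2),\qquad c_v(x)=\big(u,\ x'-\chi(u^2)\varphi(\|x'\|)\,v\big).$$

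The map $(t,x')\mapsto(u,x')$ is a diffeomorphism because $\frac12\le\partial u/\partial t\le\frac32$. Its Jacobian and the inverse have norm $O(1/\rho)$. The map $(u,x')\mapsto c_v$ is a diffeomorphism because, for fixed $u$, it perturbs the identity by a $\frac16$-Lipschitz map. Its Jacobian and the inverse have norm $O(1)$. Hence the singular values of $J$ lie in $[\sigma,\kappa\sigma]$ with $\sigma=\rho/\sqrt C$ and $\kappa=C/\rho^2$, for a suitable $C$.

The second derivative of $c_v$ is $O(\rho^{-2})$. It vanishes outside a ball on which $\|c_v\|=O(1)$, so $h=O(\rho^{-4})$. The only zero is $(1,v)\in\mathcal B$.

If $x\in\mathcal B$ and $\|x'-v\|>\rho$, then $c_v$ coincides with $\bar c(x)=x+2e_1$ near $x$. Apply Lemma 2.3 with $x_0=0$ and $P=\rho^{n-1}$. □

The rest of the paper locates the point at which this behavior begins.

## 3 A single linear inequality

In this section $\mathcal B$ is a half-space and $0\le\nu<\frac12$. Define

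$$\gamma=\sqrt{\kappa^2-1},\qquad\Gamma=\gamma\sqrt{1-2\nu}.$$

### 3.1 The algorithm

The idea is easiest to see for $\nu=0$. Suppose descent is blocked at a boundary point $y$ with $\theta(y)=R$. Some zero in $\mathcal B$ lies within distance $R$ of $y$. Retreat a distance $R$ along the inward normal. That zero is now within distance $\sqrt2R$, so $\theta\le\sqrt2\kappa R$. A fresh descent must travel a distance $R$ before it can be blocked again, and by then $\theta\le(\sqrt2\kappa-1)R$. This is progress exactly when $\kappa<\sqrt2$.

For the general case, choose coordinates and units so that $\mathcal B=\{t\ge0\}$ and $\theta(x_0)=1$. Let $\Omega=\{t\ge-\nu\}$. We may assume $\gamma\ge\frac12$, since raising $\kappa$ until $\gamma=\frac12$ leaves $\Gamma<1$.

> **Step 0. [Initialization].** Choose $0<\eta\le\frac1{16}$ and set $k=0$.
>
> **Step 1. [Descent].** Set $r=\theta(x_k)/2$ and $\ell=\eta r/h$. Run the descent procedure in $\Omega$ from $x_k$ to obtain $y$. If $\theta(y)\le r$, set $x_{k+1}=y$ and go to Step 4.
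>
> **Step 2. [Retreat].** Set $R=\theta(y)$, $S=R+\nu$, and $\rho=(1-8\eta)S/\gamma$. In $\mathbb R^{n-1}$, cover the ball of radius $S\sqrt{1-2\nu+2\eta}$ about $y'$ by as few balls of radius $\rho$ as possible, and let $\Xi$ be the set of centers. Let
> $$\mathcal T=\{\rho/\gamma+j\eta S/\kappa\mid j=0,\dots,\lceil2\kappa/\eta\rceil\}.$$
> Let $\hat x$ minimize $\theta(x)-(1-\eta)t(x)$ over $\mathcal T\times\Xi$.
>
> **Step 3. [Second descent].** Run the descent procedure from $\hat x$, with the same data, to obtain $x_{k+1}$.
>
> **Step 4. [Test for convergence].** If $\theta(x_{k+1})\le\varepsilon$, stop. Otherwise increase $k$ by one and return to Step 1.

**Algorithm 3.1:** Descent with retreat from a single inequality.

### 3.2 The progress made by one iteration

**Proposition 3.1** *Suppose that AS1–AS3 hold. Each iteration of Algorithm 3.1 uses $O((\kappa|\Xi|+nh)/\eta)$ evaluations, all in $\Omega$, and gives $\theta(x_{k+1})\le(1-\eta)\theta(x_k)$.*

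**Proof.** We use induction on $k$, and also prove that $\theta(x_{k+1})\le1-\nu+\eta$. Both inequalities are clear if $\theta(x_{k+1})\le r$, because $r\le\frac12$.

Suppose Step 2 is reached. Then $r<R\le2r$ and $t(y)<-\nu+\ell\le-\nu+\eta R$. We claim that

$$S\le1+\eta.\tag{6}$$

For $k=0$ we have $\|y-x_0\|\ge\nu-\eta/2$, and Lemma 2.2 gives $R\le1-\nu+\eta$. For $k\ge1$ the claim follows from the induction hypothesis.

Let $z=\pi_y(0)$. By AS3, $0\le t(z)\le-\nu+(1+\eta)R$. Thus $S\le3R$ and $t(z)\le2S$. Since $t(z)-t(y)\ge\nu-\eta R$, we obtain from (6)

$$\|z'-y'\|^2\le R^2-\nu^2+2\nu\eta R\le S^2\left(1-\frac{2\nu}S+\frac\eta2\right)\le S^2(1-2\nu+2\eta).$$

So there are $\xi\in\Xi$ with $\|\xi-z'\|\le\rho$ and $t\in\mathcal T$ with $0\le t-t(z)-\rho/\gamma\le\eta S/\kappa$. The Lipschitz property gives

$$\theta(t,\xi)\le\kappa\sqrt{\rho^2/\gamma^2+\rho^2}+\eta S=\kappa^2\rho/\gamma+\eta S.$$

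Using $t\ge\rho/\gamma$ and $\rho/\gamma\le4S$, we find

$$\theta(\hat x)-(1-\eta)t(\hat x)\le\gamma\rho+\eta S+\eta\rho/\gamma\le(1-3\eta)S.\tag{7}$$

If the second descent does not reach the level $r$, it stops within $\ell\le\eta S$ of the boundary of $\Omega$. It has then moved at least $t(\hat x)+\nu-\eta S$. Lemma 2.2 and (7) yield

$$\theta(x_{k+1})\le(1-3\eta)S-(1-\eta)(\nu-\eta S)\le R-\eta S.$$

With (6), this proves both inequalities.

Finally, $t(\hat x)\le7S$, so (7) gives $\theta(\hat x)\le8S\le48r$. Each descent therefore takes $O(h/\eta)$ steps. Step 2 uses $O(\kappa|\Xi|/\eta)$ evaluations. □

### 3.3 A matching family of problems

**Proposition 3.2** *Suppose that $\Gamma>1$. There are $h$ and $\omega>0$, depending only on $\kappa$ and $\nu$, such that for every $n$ some family satisfying AS1–AS3 requires $\frac14e^{\omega n}$ evaluations from $\nu$-feasible methods. In this family $m=n$, $\mathcal B$ is a half-space, and $c$ is $C^\infty$. The only zero of $c$ lies in the interior of $\mathcal B$, and $J=I$ there.*

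**Proof.** We build a function $\theta$ with a conical valley that leads to a hidden zero. We then alter $\theta$ above the valley so that most points reveal nothing about the zero.

Choose $q$ with $(1-2\nu)^{-1/2}<q<\gamma$, and put $\beta=(q-1/q)/2$. Then

$$\sqrt{1+q^2}<\kappa,\qquad q-\beta=\sqrt{1+\beta^2},\qquad\delta:=(\beta-\nu q)/4>0.$$

Let $\psi>0$ be small. In this proof, the smallness of $\psi$ and the constants in $O(\cdot)$ depend only on $\kappa$ and $\nu$. Let $v$ be a random sign vector, $x_*=(0,v)$, and $y=x-x_*$. Define

$$d=\sqrt{\psi^2t^2+\|x'-v\|^2},\qquad\bar d=\sqrt{\psi^2t^2+\|x'\|^2+1}.$$

Both functions have gradients of norm at most one, with first components at most $\psi$ in magnitude. Also $d^2=\bar d^2-2v^Tx'$.

*The valley.* Fix a smooth convex $\zeta$ with $\zeta(s)=|s|$ for $|s|\ge1$. Then $\zeta(s)\ge|s|$, $|\zeta'|\le1$, and $0\le\zeta(s)-s\zeta'(s)\le1$. Put

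$$F=(q-\beta)d+\psi d\,\zeta\!\left(\frac{t+\beta d}{\psi d}\right).$$

This function is smooth for $y\ne0$ and positively homogeneous of degree one in $y$. It equals $t+qd$ where $t\ge-(\beta-\psi)d$. By the triangle inequality,

$$F\ge\sqrt{1+\beta^2}\,d+|t+\beta d|\ge\sqrt{t^2+d^2}\ge\|y\|.$$

Euler's identity then gives $y^T\nabla F\ge\|y\|$. Moreover,

$$\nabla F=\zeta'e_1+(q-\beta+\beta\zeta')\nabla d+O(\psi).$$

The coefficient of $\nabla d$ lies in $[1/q,q]$, so $\|\nabla F\|\le\sqrt{1+q^2}+O(\psi)$.

To make the function Euclidean near $x_*$, let $w=\chi(-\psi\ln(4\|y\|))$ and

$$F_1=wF+(1-w)\|y\|.$$

Then $F_1=F$ for $\|y\|\ge\frac14$, and $F_1=\|y\|$ near $x_*$. Since $\|\nabla w\|\le2\psi/\|y\|$, we have $\nabla F_1=w\nabla F+(1-w)y/\|y\|+O(\psi)$. Taking the radial component for the lower bound, we obtain

$$1-O(\psi)\le\|\nabla F_1\|\le\sqrt{1+q^2}+O(\psi)\qquad(y\neq0).\tag{8}$$

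*The alteration.* Choose a smooth odd function $\lambda$ such that $\lambda(s)=s$ on $[0,1]$, $0\le\lambda'\le1$ on $[1,2]$, $-\psi\le\lambda'\le0$ on $[2,\infty)$, and $\lambda=0$ on $[4/\psi,\infty)$. Then $|\lambda|\le2$ and $|s\lambda'(s)|\le4$. Define

$$E=\psi^2\bar d\ \chi\!\left(\frac{-t/\bar d-\beta+2\delta}{\delta}\right)\lambda\!\left(\frac{d-\bar d}{\psi^2\bar d}\right),\qquad\theta=F_1-qE.$$

The function $E$ vanishes off the closed set

$$\mathcal S=\{\,|d-\bar d|\le4\psi\bar d,\ \ t\ge-(\beta-\delta)\bar d\,\}.$$

On $\mathcal S$ we have $\|y\|\ge d\ge\frac12$ and $t>-(\beta-\psi)d$. Hence $F_1=t+qd$ near $\mathcal S$. Differentiation gives

$$\nabla E=\mu(\nabla d-\nabla\bar d)+O(\psi^2),\qquad\mu=\chi\lambda'\in[-\psi,1].$$

Therefore, on $\mathcal S$,

$$\nabla\theta=e_1+q\big((1-\mu)\nabla d+\mu\nabla\bar d\big)+O(\psi^2).$$

The first component is $1+O(\psi)$, and the remaining components have norm at most $q+O(\psi)$. So $\theta$ obeys the bounds (8) for all $y\ne0$. Since $|E|=O(\psi^2\|y\|)$, its only zero is $x_*$. For small $\psi$ we thus have $\sigma\le\|\nabla\theta\|\le\kappa\sigma$ with $\sigma=1-O(\psi)$.

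*Smoothness.* The functions $F$ and $E$ are smooth and homogeneous of degree one in $(t,d)$ and $(t,d,\bar d)$, respectively. We use them on cones with compact base, because $|t|\le d/\psi$ always and $\frac12\le d/\bar d\le\frac32$ on $\mathcal S$. In addition, $\psi\|y\|\le d\le\|y\|$, $\|\nabla^2d\|\le1/d$, and $\|\nabla^2\bar d\|\le1/\bar d$. It follows that $\|y\|\,\|\nabla^2\theta\|$ is bounded independently of $n$ and $v$. So is the Hessian $\nabla\theta\nabla\theta^T+\theta\nabla^2\theta$ of $\frac12\theta^2$, and this provides $h$.

*The constraints.* Let $w_1=\chi(4\|x'-v\|-1)$ and $u=w_1y+(1-w_1)e_1$. The vector $u$ vanishes only at $x_*$, since its last $n-1$ components are not all zero when $0<w_1<1$. Put $c_v=\theta u/\|u\|$. Near $x_*$ this is $x-x_*$. Hence $c_v$ is smooth, $\|c_v\|=\theta$, and AS1 and AS2 hold. Take $\mathcal B=\{t\ge-\delta\}$ and $x_0=0$. Then AS3 holds.

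*The decoy.* Suppose that

$$t>-(\beta-2\delta)\quad\text{and}\quad|v^Tx'|<\tfrac12\psi^2\sqrt{1+\|x'\|^2}.\tag{9}$$

Then $|d-\bar d|\le2|v^Tx'|/\bar d<\psi^2\bar d$ and $\|x'-v\|^2\ge1-\psi^2$. Near such a point $E=d-\bar d$ and $u=e_1$, so $c_v$ coincides with

$$\bar c=(t+q\bar d\,)\,e_1.$$

In particular, $\theta(x_0)=q$ for every $v$. A $\nu$-feasible method is therefore confined to $t\ge-\delta-\nu q/\sigma$. For small $\psi$ this implies the first condition in (9), and hence $\|\bar c\|>q-\beta>q/2$. By (5), the second condition fails with probability at most $2e^{-n\psi^4/16}$. Lemma 2.3 completes the proof, with $\omega=\psi^4/16$. □

### 3.4 The critical violation

**Theorem 3.3** *Consider the problems satisfying AS1–AS3 for which $\mathcal B$ is a half-space. Let $0\le\nu<\frac12$ and $\Gamma=\sqrt{(\kappa^2-1)(1-2\nu)}$. The constants $C$, $h_0$, and $\omega>0$ below depend only on $\kappa$ and $\nu$.*

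*(i) If $\Gamma<1$, a deterministic, derivative-free, $\nu$-feasible method solves every such problem with at most $Cnh\ln(1/\varepsilon)$ evaluations.*

*(ii) If $\Gamma\ge1$, such a method does so with at most $C(n^5\Gamma^n+n^3h)\ln(1/\varepsilon)$ evaluations.*

*(iii) If $\Gamma>1$ and $h\ge h_0$, these problems require $\frac14e^{\omega n}$ evaluations from $\nu$-feasible methods.*

**Proof.** By Proposition 3.1, Algorithm 3.1 uses $O((\kappa|\Xi|+nh)\eta^{-2}\ln(1/\varepsilon))$ evaluations. The ratio of the two radii in Step 2 is

$$T=\frac{\sqrt{\Gamma^2+2\eta\gamma^2}}{1-8\eta}.$$

If $\Gamma<1$, choose $\eta=\eta(\kappa,\nu)$ so that $T\le1$. Then $|\Xi|=1$, and (i) follows.

If $\Gamma\ge1$, take $\eta=1/(16\kappa^2n)$, so that $T^{n-1}=O(\Gamma^n)$. By a theorem of Rogers [17], a ball of radius $T>1$ in $\mathbb R^k$ can be covered by $O(k^{5/2}T^k)$ unit balls. (He treats $k\ge9$, and a volume argument covers smaller $k$.) This gives (ii). Part (iii) is Proposition 3.2. □

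This establishes (2). For $\kappa>\sqrt2$, the least violation compatible with polynomial cost is

$$\frac{\kappa^2-2}{2(\kappa^2-1)}\cdot\frac{\|c(x_0)\|}{\sigma}.$$

As $\kappa\to\infty$ this tends to $R_0/2$. The path of steepest descent from $x_0$ already respects that limit, since it has length at most $R_0$ and both ends in $\mathcal B$.

## 4 General linear constraints

A thin polyhedron leaves no room to retreat, and the threshold drops toward $\kappa=1$. Throughout this section,

$$\alpha=\sqrt{\kappa-1}.$$

### 4.1 The critical approximation result

When $\alpha$ is small, one linear function describes the differences of $\theta$ over a range of scales that is exponentially wide in $1/\alpha$. The constant $h$ plays no part.

**Lemma 4.1** *There are absolute constants $\rho_0,\delta_0\in(0,\frac1{16}]$ with the following property. Suppose that AS1 and AS2 hold, $\theta(x)=R>0$, and $g=(x-\pi_x(0))/R$. Let $0<\rho\le\rho_0$ satisfy*

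$$\alpha\ln(1/\rho)\le\delta_0.\tag{10}$$

*Then for all $y,\tilde y\in B(x,\rho_0R)$ with $\|\tilde y-y\|\le\rho R$,*

$$|\theta(\tilde y)-\theta(y)-g^T(\tilde y-y)|\le\rho R/500.$$

**Proof.** Scale so that $R=1$. By (10), $\alpha\le\delta_0$. We also have $1-\kappa^{-2}\le2\alpha^2$. Put $r=\theta(y)=1+O(\rho_0)$ and define the normalized chords

$$u_j=\frac{y-\pi_y(r-2^{-j}r)}{2^{-j}r},\qquad j\ge0.$$

By Lemma 2.1, $1/\kappa\le\|u_j\|\le1$, and $u_j$ is the average of $u_{j+1}$ and another vector of norm at most one. The parallelogram law gives

$$\|u_{j+1}-u_j\|^2\le1-\kappa^{-2}\le2\alpha^2.$$

To compare $u_0$ with $g$, let $u=\pi_x(2)-x$, so that $\|u\|\le1$. Every zero of $c$ is at distance at least $2/\kappa$ from $\pi_x(2)$. Hence $\|u+g\|\ge2/\kappa$ and $\|u+u_0\|\ge2/\kappa-O(\rho_0)$. By the parallelogram law again, both $g$ and $u_0$ lie within $O(\alpha+\sqrt{\rho_0})$ of $u$. Therefore

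$$\|u_j-g\|=O\big(\sqrt{\rho_0}+(j+1)\alpha\big).\tag{11}$$

Let $j$ be the least index with $s:=2^{-j}r\le\rho/\sqrt{\rho_0}$. Then $s>\rho/(2\sqrt{\rho_0})$ and $j=O(\ln(1/\rho))$. Put $w=\tilde y-y$. Since $\theta(y-su_j)=r-s$,

$$\theta(\tilde y)\le r-s+\kappa\|su_j+w\|\le r-s+\kappa\left(s+u_j^Tw+\frac{\rho^2}{2s}\right).$$

With (11), this gives

$$\theta(\tilde y)-\theta(y)-g^Tw\le\rho\cdot O\big(\alpha^2/\sqrt{\rho_0}+\sqrt{\rho_0}+\alpha\ln(1/\rho)\big).$$

Choose first $\rho_0$ and then $\delta_0$ so that the right side is at most $\rho/500$. Exchanging $y$ and $\tilde y$ gives the other inequality. □

### 4.2 The algorithm

The *aspect ratio* $\Lambda\in[1,\infty]$ is the least number such that $\mathcal B\cap B(x,r)$ contains a ball of radius $r/\Lambda$ whenever $x\in\mathcal B$ and $0<r\le R_0$. For example, one-sided bounds on $p$ distinct variables give $\Lambda\le1+\sqrt p$.

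> **Step 0. [Initialization].** Set $x=x_0$.
>
> **Step 1. [Choose trial steps].** Set $R=\theta(x)$, $\Delta=\rho_0R$, and $K=(\mathcal B-x)\cap B(0,\Delta)$. Choose a $\Delta/10$-net $W\subseteq K$ with $|W|\le21^n$.
>
> **Step 2. [Estimate].** Compute estimates $G(w)$ of $g^Tw$ for $w\in W$, where $g$ is as in Lemma 4.1. Let $\hat w$ minimize $G$.
>
> **Step 3. [Test for decrease].** If $\theta(x+\hat w)\le R-\Delta/2$, the iteration is successful and $x$ is replaced by $x+\hat w$. Stop if $\theta(x)\le\varepsilon\theta(x_0)$, and otherwise return to Step 1.

**Algorithm 4.1:** A feasible method for general linear constraints.

**Proposition 4.2** *Suppose that AS1–AS3 hold. In each case below, Step 2 can be carried out with the stated number of evaluations, all in $\mathcal B$.*

*(a) If (10) holds with $\rho=\rho_0/h$, then $n$ evaluations make the iteration successful.*

*(b) If $\Lambda<\infty$ and (10) holds with $\rho=\rho_0/\Lambda$, then $O(nh)$ evaluations make the iteration successful.*

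*(c) If $0<\tau\le\frac12$ and (10) holds with $\rho=\tau\rho_0$, then $O(n\tau^{-2}e^{4n\tau})$ evaluations make the iteration successful with probability at least $\frac12$.*

**Proof.** We first show that the iteration succeeds whenever

$$|G(w)-g^Tw|\le\Delta/10\quad\text{for all }w\in W.\tag{12}$$

By AS3 and convexity, $w_*=\rho_0(\pi_x(0)-x)$ belongs to $K$. It satisfies $g^Tw_*=-\Delta\|g\|^2\le-0.9\Delta$. The net property and (12) give $g^T\hat w\le-0.6\Delta$. Lemma 4.1 with $\rho=\rho_0$ then gives $\theta(x+\hat w)\le R-\Delta/2$. It remains to obtain (12).

(a) For a unit vector $u$, compare the upper bound (4) on $\theta(x+\rho Ru)$ with the lower bound from Lemma 4.1. This gives $(g-\nabla\theta(x))^Tu\le1/500+\rho_0/2$, so

$$\|\nabla\theta(x)-g\|\le1/20.\tag{13}$$

Choose a basis of the span of $K$, drawn from $K$, whose determinant is largest in magnitude. By Cramer's rule, every $w\in K$ has coefficients in $[-1,1]$. Forward differences of $\frac12\theta^2$ along the basis vectors use only points of $\mathcal B$. By AS1, with a small enough increment they determine $\nabla\theta(x)^Tw$ to within $\Delta/20$ for all $w\in K$.

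(b) Choose a ball $\Omega=B(y,\rho R)\subseteq x+K$. Run the descent procedure in $\Omega$ from $y$ with $\eta=1/1000$, $r=R/2$, and $\ell=\eta\min\{\rho R,r/h\}$. Since $\theta>r$ on $\Omega$, it stops after $O(h)$ steps at a point $\tilde y$ with $\|\tilde y-y\|\ge(1-\eta)\rho R$. Put $\hat g=(y-\tilde y)/(\rho R)$. Lemmas 2.2 and 4.1 give $g^T\hat g\ge1-2\eta-1/500$. Both vectors have norm at most one, so $\|\hat g-g\|\le1/10$. Take $G(w)=\hat g^Tw$.

(c) Let $k=\dim K$ and let $Y$ be uniform on $K$. For $w\in K$, the set $K_w=(1-\tau)K+\tau w$ lies in $K$ and has relative volume $(1-\tau)^k$. Define

$$M(w)=\mathbb E\,\theta\big(x+(1-\tau)Y+\tau w\big)-R=\mathbb E\left[(1-\tau)^{-k}\,\mathbf 1_{K_w}(Y)\,\big(\theta(x+Y)-R\big)\right].$$

By the first expression and Lemma 4.1, $(M(w)-M(0))/\tau$ is within $\Delta/500$ of $g^Tw$. The second expression lets one sample serve for all $w$. Its integrand is at most $2\Delta e^{2n\tau}$ in magnitude. By Hoeffding's inequality and a union bound, $O(n\tau^{-2}e^{4n\tau})$ samples give empirical means $\hat M$ within $\tau\Delta/25$ of $M$ on $W\cup\{0\}$, with probability at least $\frac12$. Take $G(w)=(\hat M(w)-\hat M(0))/\tau$. □

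### 4.3 A matching family of problems

The next family turns the direction of steepest descent through a right angle as one moves away from $x_0$. A circular spiral with turning rate $a$ changes the slope of $\theta$ by $O(a)$. By making the angle constant on thin ellipses, we reduce the change to $O(a^2)$.

**Proposition 4.3** *Let $0<a\le\frac1{18}$, $18a\le\beta\le1$, and $\tau=e^{-5/a}$. For each sign vector $v$ there is a $C^\infty$ map $c_v:\mathbb R^n\to\mathbb R^n$, whose only zero is $(0,v)$, such that*

*(a) the singular values of $J$ lie within $6a/\beta$ of one;*

*(b) $\big|\,\|\nabla\theta\|^2-1\big|\le20a\beta$ wherever $\theta>0$;*

*(c) $J^Tc_v$ has Lipschitz constant $e^{O(1/a)}$;*

*(d) $c_v$ coincides with $\bar c(x)=x+e_1$ near every point with $|t|\le\tau$ and $|v^Tx'|\le\tau\sqrt{1+\|x'\|^2}$.*

**Proof.** Identify $v$ with $(0,v)$, and let $\Pi$ be the orthogonal projector onto the plane spanned by $e_1$ and $v$. Put $e(\phi)=e_1\cos\phi-v\sin\phi$, with derivative $\dot e$. Let $Q_\phi$ be the rotation of this plane that takes $e(\phi)$ to $e_1$, extended by the identity on the orthogonal complement. Define

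$$D=\sqrt{1+\|x\|^2},\qquad\xi=\Pi x/D,\qquad s=\dot e(\phi)^T\xi,\qquad H=\sqrt{s^2+\beta^2\|\xi\|^2}.$$

Let $H_0=(\beta/4)e^{-4/a}$, so that $H_0\ge4\tau$. The function

$$\Psi(u)=\tfrac\pi2\,\chi\big(\tfrac a4(\ln(\beta/4)-u)\big)$$

vanishes for $u\le\ln H_0$, equals $\pi/2$ for $u\ge\ln(\beta/4)$, and satisfies $0\le\Psi'\le a$.

For $\xi\ne0$, define $\phi=\phi(x)$ by the equation

$$\phi=\Psi(\ln H).\tag{14}$$

We have $|\partial\ln H/\partial\phi|=|s\,e^T\xi|/H^2\le1/(2\beta)$. The right side of (14) is therefore a contraction in $\phi$, with constant at most $1/36$. So (14) has a unique solution, which is smooth by the implicit function theorem. Since $\beta\|\xi\|\le H\le\sqrt2\|\xi\|$, the solution is $0$ for $\|\xi\|<2\tau$ and $\pi/2$ for $\|\xi\|\ge\frac14$. Set $\phi=0$ where $\xi=0$, and put

$$c_v(x)=Q_\phi x+e_1=Q_\phi w,\qquad w=x+e(\phi).$$

Part (d) is immediate. At a zero we have $x=-e(\phi)$ and $\|\xi\|=1/\sqrt2$. Hence $\phi=\pi/2$ and $x=v$, which is indeed a zero.

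Differentiating (14) gives

$$\nabla\phi=\mu\left[\frac{s\dot e+\beta^2\xi}{DH^2}-\frac x{D^2}\right],\qquad\mu=\frac{\Psi'}{1+\Psi's\,e^T\xi/H^2}\in[0,2a].\tag{15}$$

Where $\nabla\phi=0$ we have $J=Q_\phi$, and (a) and (b) are clear. Elsewhere $H_0\le H\le\beta/4$ and $\|\xi\|\le\frac14$, so that

$$\|\nabla\phi\|\le\frac{6a}{DH},\qquad\theta^2=D^2+2D\,e^T\xi\ge\frac{D^2}2.$$

Thus $\|J-Q_\phi\|=\|\Pi x\|\,\|\nabla\phi\|\le6a/\beta$, which proves (a).

For (b), we have $\theta\nabla\theta=w+Ds\nabla\phi$, and hence

$$\|\nabla\theta\|^2-1=\frac{2Ds\,w^T\nabla\phi}{\theta^2}+\frac{D^2s^2\|\nabla\phi\|^2}{\theta^2}.\tag{16}$$

The last term is at most $72a^2\le4a\beta$. For the other term, use (15) with $w^T\dot e=Ds$ and $\|w\|\le2D$:

$$|s\,w^T\nabla\phi|\le2a\left(\frac{|s|^3}{H^2}+\frac{2\beta^2\|\xi\||s|}{H^2}+2|s|\right)\le2a\,(3|s|+\beta)\le4a\beta.$$

So the first term on the right of (16) is at most $16a\beta$ in magnitude. This proves (b).

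For (c), regard $\phi$ as a function of $\xi$ on the unit disc. Differentiating (14) twice produces bounded numerators, divided by powers of $H\ge H_0$ and of the denominator of $\mu$, which exceeds $\frac12$. The first two derivatives are therefore $e^{O(1/a)}$. The first two derivatives of $x\mapsto\xi$ are $O(1/D)$ and $O(1/D^2)$. Hence $\|\nabla\phi\|\le e^{O(1/a)}/D$ and $\|\nabla^2\phi\|\le e^{O(1/a)}/D^2$. It follows that $J^Tc_v=x+e(\phi)+(\dot e^Tx)\nabla\phi$ has a derivative of norm $e^{O(1/a)}$. □

### 4.4 The threshold

**Theorem 4.4** *There are absolute constants $\delta_1>0$ and $C_1$ such that the following hold for problems satisfying AS1–AS3, with $\alpha=\sqrt{\kappa-1}$.*

*(i) Suppose that $\alpha\ln(2\min\{h,\Lambda,n\})\le\delta_1$. A derivative-free feasible method solves the problem with $O(n\ln(1/\varepsilon))$, $O(nh\ln(1/\varepsilon))$, or $O(n^3\ln(1/\varepsilon))$ evaluations, according as the minimum is $h$, $\Lambda$, or $n$. In the last case the method is randomized and the cost is an expectation.*

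*(ii) If $0<\alpha\le\delta_1$, a randomized derivative-free feasible method solves the problem with*
$$O\big(n^3\exp(ne^{-\delta_1/\alpha})\ln(1/\varepsilon)\big)$$
*expected evaluations, for every $h$ and $\mathcal B$. For every $\kappa$, $O((1+4\kappa)^n\ln(1/\varepsilon))$ feasible evaluations suffice.*

*(iii) If $0<\alpha\le1$ and $0\le\nu\le e^{-C_1/\alpha}$, some family with $m=n$ and $h\le e^{C_1/\alpha}$ requires*
$$\tfrac14\exp(ne^{-C_1/\alpha})$$
*evaluations from $\nu$-feasible methods. In this family $J$ has condition number at most $2$ everywhere. The set $\mathcal B$ may be given by two bounds on one variable, with $\Lambda\le e^{C_1/\alpha}$. It may instead be a cube, with the solution in the concentric cube of half the size.*

*(iv) Statement (iii) holds for a family whose singular values all lie in $[\sigma,\kappa\sigma]$ if $C_1/\alpha$ is replaced throughout by $C_1/\alpha^2$.*

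**Proof.** Algorithm 4.1 stops after $O(\ln(1/\varepsilon))$ successful iterations. For small $\delta_1$, the hypothesis of (i) implies that of case (a), (b), or (c) of Proposition 4.2, with $\tau=1/n$ in case (c). This proves (i).

For (ii), use case (c) with $\tau=\max\{1/n,\ \rho_0^{-1}e^{-\delta_0/\alpha}\}$. For small $\delta_1$ we have $\tau\le\frac12$ and $4n\tau\le4+ne^{-\delta_1/\alpha}$. For arbitrary $\kappa$, let $R=\theta(x)$ and evaluate $\theta$ on an $R/(2\kappa)$-net of $\mathcal B\cap B(x,R)$ with at most $(1+4\kappa)^n$ points. By Lemma 2.1 and AS3, one of these points halves $\theta$.

For (iii), apply Proposition 4.3 with $a=\alpha/30$ and $\beta=18a$. The singular values lie in $[\frac23,\frac43]$, and $\|\nabla\theta\|^2$ lies within $0.4\alpha^2$ of one. This gives AS2 with $\sigma^2=1-0.4\alpha^2$. For (iv), take $a=\alpha^2/18$ and $\beta=1$. The singular values then lie in $[\sigma,\kappa\sigma]$ with $\sigma=1-\alpha^2/3$. In both cases $h=e^{O(1/a)}$.

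Take $x_0=0$, so that $R_0\le2$. Let $\tau=e^{-5/a}$ and $\mathcal B=\{|t|\le\tau/2\}$, for which $\Lambda\le4/\tau$. If $\nu\le\tau/4$, all evaluations satisfy $|t|\le\tau$, and there $\|\bar c\|>\frac12$. By Proposition 4.3(d), (5), and Lemma 2.3, the family requires $\frac14e^{n\tau^2/4}$ evaluations.

The same argument applies to the cube $\{\|x\|_\infty\le2/\sqrt{n-1}\}$ when $n-1\ge16/\tau^2$, since the cube then lies in this slab. For smaller $n$ the asserted bound is less than one if $C_1$ is large enough. □

If $\alpha\le1$ and $\alpha\ln\min\{h,\Lambda,n\}\ge2C_1$, part (iii) gives a lower bound of $\frac14e^{\sqrt n}$ for the class with these bounds on $h$ and $\Lambda$. Together with (i), this is the meaning of (3).

The proof of (i) uses only that $\mathcal B$ is closed and convex. For $0<\nu\le\frac12$, the points within $\nu R_0$ of $\mathcal B$ form such a set, with aspect ratio at most $1/\nu$. Hence a violation $\nu=2e^{-\delta_1/\alpha}$ restores polynomial cost, whereas $\nu=e^{-C_1/\alpha}$ does not. For general linear constraints the critical violation is thus $e^{-\Theta(1/\sqrt{\kappa-1})}R_0$ as $\kappa\to1$.

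## 5 Application to the augmented Lagrangian approach

An approximate Karush–Kuhn–Tucker point of (1) must have small $\|c\|$. The lower bounds therefore apply, with $f=0$, to every method for (1) that evaluates $c$ only in $\mathcal B$. They do not depend on the choice of multiplier update, penalty update, search directions, or subproblem solver.

The cube problems of Theorem 4.4 are benign by the standards of [5, 13]. The data are smooth, $\mathcal B$ is compact, and the rank condition holds at every interior point of $\mathcal B$, including the solution. Only boundary points violate the proviso. So the proviso cannot be removed from the theory of any feasible method of subexponential cost, even if $J$ is assumed to be nearly orthogonal everywhere.

In case (a) of Proposition 4.2 there are no infeasible stationary points, because (13) gives $\nabla\theta(x)^T(\pi_x(0)-x)<0$. The absence of such points is not necessary for polynomial cost, however. Combine the maps of Proposition 4.3 with the single bound $t\ge0$. For every $\kappa>1$ this yields a problem in which the origin is an infeasible strict local minimizer of $\theta$ on $\mathcal B$. If $\kappa<\sqrt2$, Algorithm 3.1 solves it within a constant factor, depending on $\kappa$, of the unrestricted bound in Section 2.4.

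## 6 Conclusion

Keeping linear constraints explicit can raise the cost of attaining feasibility from linear to exponential in the dimension. This happens even when the linear constraints are redundant and the general constraints are well conditioned. Under AS1–AS3 we have located the transition exactly for one inequality, for every permitted violation. For general linear constraints we have located it up to absolute constants in $\kappa-1$.

The upper bounds concern feasibility only, and they count exact evaluations. The coverings and nets in our algorithms can require exponential arithmetic, although Algorithm 3.1 needs no covering when $\Gamma<1$.

Two questions remain open. First, our thresholds are sharp for the class defined by AS2, and we have not matched them for the subclass defined by singular values. There the threshold for one inequality lies between $\sqrt2$ and the constant of Proposition 2.4. For general constraints, with $h$ and $\Lambda$ unrestricted, the critical value of $\kappa-1$ lies between the orders $1/\ln^2n$ and $1/\ln n$. Second, for $p$ one-sided bounds, Theorem 4.4(i) gives polynomial cost when $\kappa-1$ is at most a small multiple of $1/\ln^2(2p)$. We do not know whether that threshold tends to one as $p$ grows.
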